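\documentclass[11pt]{amsart}

\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\algr}{\mathcal{R}}
\newcommand{\algrbar}{\overline{\mathcal{R}}}
\newcommand{\Prob}[1]{\Pr\left[#1\right]}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\DeclareMathOperator{\Exp}{Exp}

\begin{document}

\title{A Short Proof for Randomized Average Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Charron-Bost and Lambein-Monette showed that $n$ anonymous agents, with inputs
in a known interval and real-valued messages, can approximate their average with
high probability in $n-1$ rounds, over any time-varying directed network that is
strongly connected in each round. Their proof applies a Cram\'er--Chernoff bound
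to the numerator and to the denominator of the output, and then combines the
errors.

We give a shorter, self-contained proof for the same algorithm and parameters.
The output is wrong only if, of two sums of exponential variables, the one with
the higher rate is at least as large as the other. Replacing both rates by their
mean turns this event into a fair coin toss, and bounds its probability in a few
lines. The same estimate gives their theorem on quantized messages, with no
further concentration inequality.
\end{abstract}

\maketitle

\section{Introduction}

In the \emph{average consensus} problem, each member $u$ of a set $V$ of $n$
agents holds a real input $\theta_u$, and must bring a local estimate $x_u$ to
within $\varepsilon$ of $\theta := \frac1n\sum_{u\in V}\theta_u$. The agents
considered here have no identifiers and broadcast over directed links that may
change in every round. They know neither $n$ nor their out-degrees. They do know
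an interval $[a,b]$ containing the inputs, and we write $M := b-a+1$.

Deterministic agents cannot compute the average under such
restrictions~\cite{HT15}. Charron-Bost and Lambein-Monette~\cite{CBLM18} proved
that randomized agents can approximate it. Their main theorem states that, for
$\varepsilon,\eta\in(0,1/2)$ and a network that is strongly connected in each
round, their algorithm $\algr$ reaches accuracy $\varepsilon$ in $n-1$ rounds
with probability at least $1-\eta$. The algorithm outputs, up to a shift, the
quotient $B/A$ of two sums, each made of
$\ell = \ceil{27\ln(4/\eta)M^2/\varepsilon^2}$ exponential variables.

\subsection{Contribution}

We give a simpler proof of this theorem. The proof in~\cite{CBLM18} shows that
$A$ and $B$ are each close to their expectations, and then carries the two
errors through the division. Its core is a quoted two-sided Cram\'er--Chernoff
bound. Deriving that bound takes a moment generating function and, for each
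tail, an optimization and a second-order estimate of the logarithm.

We never estimate $A$ or $B$. The inequality $B/A\ge c$ reads $B/c\ge A$, and
$B/c$ is again a sum of $\ell$ exponential variables. So all that matters is
which of two such sums is the larger. When their rates are equal, each is the
larger with probability $1/2$. When the rates differ, a one-line inequality
between densities reduces the question to the case of equal rates. This
replaces both the Cram\'er--Chernoff bound and the propagation of errors. There
is no parameter to tune and no integral to evaluate, and the only estimate of
the exponential function needed for the main theorem is $1-z\le e^{-z}$.

The resulting bound is also sharper: in the same setting,
$\ceil{\ln(1/\eta)(2M+\varepsilon)^2/\varepsilon^2}$ samples per sum are enough.

\subsection{Related works}

Estimation by minima of exponential variables goes back to Cohen~\cite{Coh97}.
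Mosk-Aoyama and Shah~\cite{MS08} used it to compute sums by gossip, and observed
that an average is the quotient of two sums. Kuhn, Lynch, and
Oshman~\cite{KLO10} applied it to counting in dynamic networks. The analysis
of~\cite{CBLM18} rests on the same tail bound as that of~\cite{MS08}, where it
is deduced from Cram\'er's theorem. It is the simplest earlier proof of the
theorem that we know of. We keep two of its ingredients, both standard: the
propagation of a minimum, and the law of a minimum of exponential variables.

Our comparison of two sums, Lemma~\ref{lem:compare}, is not new as an
inequality. It is the Bhattacharyya bound~\cite{Kai67} for the test between the
pairs of rates $(\lambda,\mu)$ and $(\mu,\lambda)$, and bounds of this form are
classical for diversity reception over fading channels~\cite{WJ65}. Without the
factor $1/2$, it is also a case of Chen's tail bound for the
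$F$-distribution~\cite[Theorem~21]{Chen14}. Bounding one density by another on
the event of interest is what Chen calls the likelihood ratio method, and he
obtains a factor $1/2$ by symmetry for Gaussian tails
in~\cite[Section~2.2.2]{Chen14}. We apply this method to the summands
themselves, so that the gamma and $F$ densities are not needed. What we add is
the observation that this one comparison accounts for the accuracy of $\algr$.
None of the cited results is used in the proofs.

\subsection{Quantization}

A variant $\algrbar$ in~\cite{CBLM18} rounds the samples on a logarithmic scale,
as in~\cite{Osh12}, and its analysis there uses a second concentration
inequality, for rounded variables. Since we control the quotient directly, it is
enough to note that rounding changes it by a factor close to one. We thus also
recover Theorem~2 of~\cite{CBLM18}. The further extension in that paper, to
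irrevocable decisions, is not treated here.

\subsection*{Organization}

Section~\ref{sec:prelim} sets up the model and proves two lemmas. The main
theorem is proved in Section~\ref{sec:algorithm} and its quantized form in
Section~\ref{sec:quant}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Computation model}

We work in the model of~\cite{CBLM18}. Rounds are numbered $1,2,\dots$ In
round~$t$, every agent broadcasts a message, receives those of its in-neighbors
in a directed graph $G_t$ on $V$, and updates its state. Each $G_t$ has a
self-loop at every node. The agents have independent private sources of
randomness, and the sequence $(G_t)$ is chosen without access to them.

Let $x_u(t)$ be the value of $x_u$ when round $t$ ends. An execution
\emph{$\varepsilon$-computes the average in at most $T$ rounds} if
$\abs{x_u(t)-\theta}\le\varepsilon$ for every agent $u$ and every round $t\ge T$.

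\subsection{Directed graphs and dynamic graphs}

The network is \emph{continuously strongly connected} if every $G_t$ is strongly
connected. In such a network a minimum spreads in linear time.

\begin{lemma}\label{lem:spread}
Suppose that each agent holds a real number, and at each step replaces it by the
least number held by its in-neighbors in some strongly connected graph on $V$
with all self-loops. After $n-1$ or more steps, every agent holds the least
initial number.
\end{lemma}

\begin{proof}
No smaller number ever appears. The set of agents holding the least number is
nonempty, and the self-loops prevent it from losing members. Unless it is all of
$V$, some edge leaves it, and so it gains a member in the next step.
\end{proof}

\subsection{Exponential random variables}

We write $Z\sim\Exp(\lambda)$, and call $\lambda>0$ the rate, if
$\Prob{Z>z}=e^{-\lambda z}$ for all $z\ge0$. For independent
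$Z_j\sim\Exp(\lambda_j)$ we have $\Prob{\min_j Z_j>z}=\prod_j e^{-\lambda_j z}$,
and for $c>0$ we have $\Prob{Z/c>z}=e^{-c\lambda z}$. That is,
\begin{equation}\label{eq:rules}
  \min_j Z_j\sim\Exp\Big(\sum_j\lambda_j\Big)
  \qquad\text{and}\qquad
  Z/c\sim\Exp(c\lambda).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $\lambda>\mu>0$. Let $S$ be a sum of $\ell$ exponential variables of rate
$\lambda$, and $S'$ a sum of $\ell$ exponential variables of rate $\mu$, all
$2\ell$ variables being independent. Then
\[
  \Prob{S\ge S'}\le\tfrac12\,e^{-\ell\delta^2},
  \qquad\text{where } \delta:=\frac{\lambda-\mu}{\lambda+\mu}.
\]
\end{lemma}

\begin{proof}
Let $m:=(\lambda+\mu)/2$, so that $\lambda=m(1+\delta)$ and $\mu=m(1-\delta)$.
Consider a point of $(0,\infty)^{2\ell}$ whose first $\ell$ coordinates add up
to $s$ and whose last $\ell$ coordinates add up to $s'$. If $s\ge s'$, then
$\lambda s+\mu s'=m(s+s')+m\delta(s-s')\ge m(s+s')$, so the joint density of the
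variables at this point satisfies
\[
  (\lambda\mu)^\ell\,e^{-\lambda s-\mu s'}
  \;\le\;(1-\delta^2)^\ell\cdot m^{2\ell}e^{-m(s+s')}.
\]
The last factor is the joint density of $2\ell$ independent variables that all
have rate $m$. By symmetry, it gives mass $1/2$ to the region $s\ge s'$. Hence
$\Prob{S\ge S'}\le\frac12(1-\delta^2)^\ell\le\frac12e^{-\ell\delta^2}$.
\end{proof}

\section{Randomized algorithm}\label{sec:algorithm}

In this section, agents may store and send real numbers.
Algorithm~\ref{alg:r} restates the algorithm $\algr$ of~\cite{CBLM18}, with the
number $\ell\ge1$ of samples as a parameter.

\begin{algorithm}[ht]
\caption{The algorithm $\algr$ of~\cite{CBLM18}, at agent $u$ with input
  $\theta_u\in[a,b]$}\label{alg:r}
\begin{algorithmic}[1]
  \State Draw independent $\sigma_u^{(i)}\sim\Exp(\theta_u-a+1)$ and
    $\nu_u^{(i)}\sim\Exp(1)$, for $i=1,\dots,\ell$.
  \State $X_u\gets(\sigma_u^{(1)},\dots,\sigma_u^{(\ell)})$, \quad
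    $Y_u\gets(\nu_u^{(1)},\dots,\nu_u^{(\ell)})$
  \For{each round}
    \State Broadcast $(X_u,Y_u)$ and receive $(X_v,Y_v)$ from each
      in-neighbor $v$.
    \State Set $X_u$ and $Y_u$ to the entrywise minima of the received $X_v$
      and $Y_v$, respectively.
    \State $x_u\gets a-1+\big(\sum_i Y_u^{(i)}\big)\big/\big(\sum_i X_u^{(i)}\big)$
  \EndFor
\end{algorithmic}
\end{algorithm}

The second sentence of the next statement is Theorem~1 of~\cite{CBLM18}.

\begin{theo}\label{thm:main}
Let $\varepsilon,\eta\in(0,1/2)$, let the inputs lie in $[a,b]$, and let the
network be continuously strongly connected; then $\algr$ $\varepsilon$-computes
the average in at most $n-1$ rounds, except with probability at most
$\exp\big(-\ell\varepsilon^2/(2M+\varepsilon)^2\big)$.
In particular, for $\ell=\ceil{27\ln(4/\eta)M^2/\varepsilon^2}$ it does so with
probability at least $1-\eta$.
\end{theo}

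\begin{proof}
Let $w:=\theta-a+1$, which lies in $[1,M]$, and let
\[
  A:=\sum_{i=1}^{\ell}\min_{u\in V}\sigma_u^{(i)},
  \qquad
  B:=\sum_{i=1}^{\ell}\min_{u\in V}\nu_u^{(i)}.
\]
By Lemma~\ref{lem:spread}, $x_u(t)-\theta=B/A-w$ for every agent $u$ and every
round $t\ge n-1$.

The $2\ell$ minima are independent. By~\eqref{eq:rules}, the terms of $A$ are
exponential with rate $nw$, and for $c>0$ those of $B/c$ are exponential with
rate $nc$. Now $\abs{B/A-w}\ge\varepsilon$ means that
\[
  \frac{B}{w+\varepsilon}\ge A
  \qquad\text{or}\qquad
  A\ge\frac{B}{w-\varepsilon}.
\]
In both inequalities the sum on the left has the higher rate.
Lemma~\ref{lem:compare} applies with $\delta=\varepsilon/(2w+\varepsilon)$ and
$\delta=\varepsilon/(2w-\varepsilon)$ respectively, and both values are at least
$\varepsilon/(2M+\varepsilon)$. Adding the two bounds gives
\begin{equation}\label{eq:main}
  \Prob{\abs{B/A-w}\ge\varepsilon}
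  \le\exp\left(-\frac{\ell\varepsilon^2}{(2M+\varepsilon)^2}\right).
\end{equation}
For the stated $\ell$, the right-hand side is at most $(\eta/4)^3\le\eta$,
because $2M+\varepsilon\le3M$.
\end{proof}

The bound~\eqref{eq:main} is at most $\eta$ as soon as
$\ell\ge\ln(1/\eta)(2M+\varepsilon)^2/\varepsilon^2$. Since
$(2M+\varepsilon)^2<25M^2/4$, this threshold is less than a quarter of the one
in~\cite{CBLM18}.

\section{Quantization}\label{sec:quant}

The algorithm $\algrbar$ of~\cite{CBLM18} has the parameters
\[
  \ell:=\ceil{108\ln(8/\eta)M^2/\varepsilon^2},
  \qquad
  \beta:=\frac{\varepsilon}{8M},
\]
and is obtained from $\algr$ by two changes. First, each sample $z$ is replaced
at the start by $r(z):=(1+\beta)^{\lfloor\log_{1+\beta}z\rfloor}$. Second, in
round $t$ an agent sends and updates only the entries $X_u^{(i)}$ and
$Y_u^{(i)}$ with $i\equiv t\pmod\ell$, and it recomputes $x_u$ only when $\ell$
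divides $t$. An entry is transmitted as its integer exponent $j$, in a
self-delimiting code of $O(\log(2+\abs{j}))$ bits. The following is Theorem~2
of~\cite{CBLM18}.

\begin{theo}\label{thm:quant}
Let $\varepsilon,\eta\in(0,1/2)$, let the inputs lie in $[a,b]$, and let the
network be continuously strongly connected. With probability at least $1-\eta$,
the algorithm $\algrbar$ $\varepsilon$-computes the average in at most $\ell n$
rounds and all its messages have
$O\big(\log\log(n/\eta)+\log(1/\varepsilon)\big)$ bits. The implied constant
depends only on $b-a$.
\end{theo}

\begin{proof}
Define $w$, $A$, and $B$ from the unrounded samples as before, and let $\bar A$
and $\bar B$ be the same sums formed from the rounded samples. Each entry is
updated $n$ times in the first $\ell n$ rounds. By Lemma~\ref{lem:spread},
$x_u(t)-\theta=\bar B/\bar A-w$ for every agent $u$ and all $t\ge\ell n$.

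Since $z/(1+\beta)\le r(z)\le z$, both $\bar A/A$ and $\bar B/B$ lie in
$[1/(1+\beta),1]$. Therefore
\[
  \abs{\bar B/\bar A-B/A}\le\beta\,B/A.
\]
By~\eqref{eq:main} with $\varepsilon/2$ in place of $\varepsilon$, we have
$\abs{B/A-w}<\varepsilon/2$ except with probability at most
$\exp(-\ell\varepsilon^2/(25M^2))\le\eta/2$. In that case $B/A\le2M$, and so
$\abs{\bar B/\bar A-w}\le\varepsilon/2+2M\beta<\varepsilon$.

The message size is bounded as in~\cite{CBLM18}. Let $K:=8M\ell n/\eta$. A
sample has its rate in $[1,M]$, so it falls outside $[1/K,K]$ with probability
at most $M/K+e^{-K}\le2M/K$. Except with probability at most $\eta/2$, all
$2\ell n$ samples thus lie in this interval. Every entry ever sent is a rounded
sample, and its exponent $j$ then satisfies
\[
  \abs{j}\le1+\frac{\ln K}{\ln(1+\beta)}\le1+\frac{16M\ln K}{\varepsilon},
\]
where we used $\ln(1+\beta)\ge\beta/2$. For fixed $M$, we have
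$\ln K=O(\log(n/\eta)+\log(1/\varepsilon))$, so two such exponents fit in the
stated number of bits. The two exceptional events have total probability at
most $\eta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The algorithms $\algr$ and $\algrbar$ compute a quotient, and their analysis is
shorter when it deals with that quotient alone. An error of $\algr$ is then a
comparison between two sums that comes out the wrong way. Averaging the two
rates shows that this is exponentially unlikely in the number of samples,
whatever the size of the network.

\end{document}
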